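\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\B{\mathbb{B}}
\def\Pc{\mathcal{P}}
\def\Xc{\mathcal{X}}
\def\Tc{\mathcal{T}}
\def\Nc{\mathcal{N}}
\def\Gc{\mathcal{G}}
\def\Kc{\mathcal{K}}
\def\Ic{\mathcal{I}}
\def\sE{\mathsf{E}}
\def\sF{\mathsf{F}}
\def\sM{\mathsf{M}}
\def\sQ{\mathsf{Q}}
\def\bfe{\mathbf{e}}
\def\dd{\mathrm{d}}
\def\om{\omega}
\def\eps{\varepsilon}

\title{Systems of BSDEs on the Wasserstein space:\\ a Nash--Kuiper theorem and its applications to differential games}
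\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems of $K\ge2$ backward stochastic differential equations on the Wasserstein space, in the sense of Djete. We look for solutions whose component $Z$ is continuous before maturity. In this class, scalar equations with a Lipschitz generator have at most one solution. Under an algebraic condition on the first two $z$--derivatives of the generator, called flexibility, we show by convex integration that a system has infinitely many local solutions with a given regular terminal map. Neither hyperbolicity nor analyticity is required. In dimension one, the condition is generic at any given absolutely continuous law.

\medskip
Mean--field type games with control--affine dynamics and quadratic control costs are flexible wherever the externalities between players are non--degenerate. For constant control matrices, we obtain exact Markov perfect equilibria in continuous strategies in two regimes: on short horizons, for smooth data with uniformly non--degenerate externalities, and on all horizons, when non--degenerate linear terminal rewards dominate the other data. Moreover, if an equilibrium given by a continuous solution is non--degenerate at some point before maturity, then the equilibrium payoffs at that point contain a ball of $\R^K$. These results cover deterministic differential games, and the last one applies to linear--quadratic games with a finite horizon.
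\end{abstract}

\noindent{\bf MSC2020.} 60H30, 49N70, 49N80, 91A23, 35F50.

\section{Introduction}

The well--posedness theorem of Pardoux and Peng \cite{PP} for the backward stochastic differential equation (BSDE)
\[
Y_t=\xi+\int_t^Tf_s(Y_s,Z_s)\,\dd s-\int_t^TZ_s\,\dd W_s
\]
does not depend on the dimension of $Y$. This makes BSDEs useful in nonzero--sum games, where each player has her own component. Suppose that $K$ players control
\[
\dd X_t=\Big(b+\sum_{j=1}^KB_ja_{j,t}\Big)\dd t+\varsigma\,\dd W_t,
\]
and that player $i$ maximizes $\E[\int_0^T(\ell_i-\frac12|a_{i,t}|^2)\dd t+g_i(X_T)]$. With $A_j:=B_jB_j^\top$, the associated generator is
\begin{equation}\label{eq:gen}
f_i(z):=\ell_i+z_i\cdot\Big(b+\sum_{j=1}^KA_jz_j\Big)-\frac12z_i\cdot A_iz_i .
\end{equation}
What is known depends strongly on the noise.

\begin{itemize}
\item \textbf{With noise.} If $\varsigma>0$, a solution of the BSDE system gives a Nash equilibrium (Hamad\`ene, Lepeltier, and Peng \cite{HLP}). Large classes of such systems are solvable; see Bensoussan and Frehse \cite{BF} and Xing and \v{Z}itkovi\'c \cite{XZ}.

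\item \textbf{Without noise.} If $\varsigma=0$, feedback equilibria are obtained from $C^1$ solutions of
\begin{equation}\label{eq:HJ}
\partial_tu_i+f_i(t,x,Du)=0,\qquad u_i(T,\cdot)=g_i,\qquad 1\le i\le K;
\end{equation}
see Ba\c{s}ar and Olsder \cite{BO}. Bressan and Shen \cite{BS1} constructed equilibria in one space dimension, for small data, when the system is strictly hyperbolic. In \cite{BS2}, they showed that hyperbolicity fails in general, so that the Cauchy problem is ill posed. No general existence theory is available (see Bressan \cite{Br}). Existing results concern analytic data, special games (Cardaliaguet and Plaskacz \cite{CP}), or weaker notions of equilibrium (Averboukh \cite{Av}). For linear--quadratic games, the Riccati equilibrium is unique among analytic strategies (Papavassilopoulos and Cruz \cite{PC}).
\end{itemize}

In a mean--field type game, coefficients and strategies may also depend on the law $\mu_t$ of $X_t$. Since $\mu_t$ evolves deterministically, these games inherit the difficulties of \eqref{eq:HJ} even when $\varsigma>0$. We refer to Miller and Pham \cite{MP} for the linear--quadratic case, and to Lambrecht and Lauri\`ere \cite{LL} for discrete time.

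\medskip
Djete \cite{Dj} introduced a backward equation adapted to this setting, the Wasserstein BSDE (W--BSDE). Its unknowns are maps $Y(t,m)$ and $Z(t,x,m)$ which satisfy a backward identity along every Fokker--Planck flow. For scalar $Y$, he proved a verification theorem, as well as uniqueness when $Z$ is continuous in the measure. Djete and Martini \cite{DM} added a common noise and reduced existence to a characteristic equation. These arguments, like the viscosity theory of Daudin, Jackson, and Seeger \cite{DJS}, use the fact that $Y$ is scalar.

\medskip
The question addressed here is what becomes of existence and uniqueness for \emph{systems} of W--BSDEs with continuous $Z$. The Pardoux--Peng theorem has no direct analogue, since a linear system may have no local solution (Remark \ref{rem:obstructions}). We show that nonlinearity restores existence, and that the same mechanism destroys uniqueness.

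\begin{itemize}
\item Under an algebraic condition on the generator, called \emph{flexibility}, any sufficiently small error lying in a suitable cone can be removed from an approximate solution. The change in $Y$ is arbitrarily small, and the change in $Z$ is of the order of the square root of the error (Theorem \ref{thm:main}).

\item Near a flexible terminal point there are infinitely many local solutions. If the cone is the whole space at some point of a global solution, then that solution is not unique (Theorems \ref{thm:local} and \ref{thm:nonunique}). In dimension one, flexibility is generic at a given absolutely continuous law (Proposition \ref{prop:generic}).

\item The generator \eqref{eq:gen} is flexible wherever the externalities between players are non--degenerate. Near such a terminal point we obtain exact Nash equilibria in continuous feedback strategies. For constant $B_j$, we obtain Markov perfect equilibria on the whole space, either for short horizons and smooth uniformly non--degenerate data, or for all horizons when non--degenerate linear rewards dominate (Theorem \ref{thm:games}). At a non--degenerate point of a solution, the equilibrium payoffs contain a ball (Theorem \ref{thm:folk}).
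\end{itemize}

To the best of our knowledge, these existence and multiplicity results are also new for the classical system \eqref{eq:HJ} (Corollary \ref{cor:HJ}). Continua of Markov equilibria are familiar on an infinite horizon, where there is no terminal condition (Tsutsui and Mino \cite{TM}). Here the horizon is finite and the terminal condition is fixed.

\medskip
The method is the convex integration of Nash \cite{Na}, Kuiper \cite{Ku}, and Gromov \cite{Gr}. The device of freezing a variable wave speed by a partition of unity in its range comes from De Lellis and Sz\'ekelyhidi \cite{DS}. The closest use of the method known to us is due to Chen, Vasseur, and Yu \cite{CVY}. They construct non--unique continuous solutions of certain hyperbolic $2\times2$ conservation laws on the line, from oscillations along nearly linearly degenerate directions. Non--uniqueness for other nonlinear Cauchy problems was found by M\'etivier \cite{Me}, by different means. Our contribution is to find suitable directions at every point of an open set of states, in particular for games, and to carry out the iteration on the Wasserstein space. Djete's formulation is what permits the passage to the limit: it is stable under uniform convergence of $(Y,Z)$, whereas the associated PDE contains $\partial_xZ$, which the iteration does not control.

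\medskip
We do not obtain existence for arbitrary data on arbitrary horizons. Nor do we claim that our solutions are limits of the solutions of $n$--particle BSDEs.

\medskip
Section \ref{sec:main} contains the definitions and the statements. The proofs are in Section \ref{sec:proofs}, and three technical lemmas are proved in Appendix \ref{app}.

\medskip
\noindent{\bf\large Notations}. $(i)$ We equip $\Pc_2:=\Pc_2(\R^d)$ with the Wasserstein distance $\mathcal W_2$. For $m\in\Pc_2$, we write $\langle\phi,m\rangle:=\int\phi\,\dd m$, $\overline m:=\int x\,m(\dd x)$ and $|m|_2:=\langle|x|^2,m\rangle^{1/2}$. Points of $\Xc:=[0,T]\times\Pc_2$ are denoted by $\om=(t,m)$, and open sets are relative to $\Xc$.

\smallskip
\noindent$(ii)$ The set $\Tc$ consists of the $C^2$ functions on $\R^d$ with bounded first and second derivatives. The Banach space $\B$ consists of the continuous $z:\R^d\to\R^d$ with $\|z\|:=\sup_x|z(x)|/(1+|x|)<\infty$. We set
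\[
\|z\|_m:=\|z\|+\|z\|_{L^2(m)}\le(2+|m|_2)\|z\|,
\]
and use the same notations on $\B^K$.

\smallskip
\noindent$(iii)$ The canonical basis of $\R^K$ is $(\bfe_i)$. For $c\in\R^K$ and a vector or vector field $v$, we write $c\otimes v:=(c_1v,\dots,c_Kv)$.

\section{Systems of BSDEs on the Wasserstein space and their applications}\label{sec:main}

We fix $T>0$ and a noise intensity $\varsigma\ge0$. Unless stated otherwise, $K\ge2$. The generator
\[
f:[0,T]\times\R^d\times\Pc_2\times(\R^d)^K\to\R^K
\]
is assumed throughout to be three times differentiable in $z$. We assume that $f,\partial_zf,\partial_z^2f$ are jointly continuous, that $\partial_z^2f$ and $\partial_z^3f$ are bounded, and that
\[
|f|^{1/2}+|\partial_zf|\le C(1+|x|+|m|_2+|z|).
\]
Then $\sF(\om,z):=\int f(t,x,m,z(x))\,m(\dd x)$ is continuous on $\Xc\times\B^K$, and
\begin{equation}\label{eq:lip}
|\sF(\om,z)-\sF(\om,z')|\le C\big(1+|m|_2+\|z\|_m+\|z'\|_m\big)\|z-z'\|_m .
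\end{equation}

A \emph{flow} on $[t_0,t_1]$ is a process $\dd X_t=\beta_t\,\dd t+\varsigma\,\dd W_t$, on some filtered probability space, with $\beta$ progressively measurable and $\E[|X_{t_0}|^2+\int_{t_0}^{t_1}|\beta_t|^2\dd t]<\infty$. If $\mu_t$ is the law of $X_t$, then $\om_t:=(t,\mu_t)$ is a continuous curve in $\Xc$. We say that the flow lies in $V\subset\Xc$ if this curve does.

\begin{definition}\label{def:sol}
Let $\psi:\Pc_2\to\R^K$, let $V\subset\Xc$ be open, and set $V^\circ:=V\cap\{t<T\}$. A \emph{continuous W--BSDE solution} on $V$ associated to $(f,\psi)$ is a pair of continuous maps $Y:V\to\R^K$ and $Z:V^\circ\to\B^K$ with the following properties. We have $Y=\psi$ on $V\cap\{t=T\}$, the map $Z$ is bounded near each point of $V$, and every flow lying in $V$ satisfies
\begin{equation}\label{eq:wbsde}
Y(\om_{t_0})=Y(\om_{t_1})+\E\Big[\int_{t_0}^{t_1}f\big(t,X_t,\mu_t,Z(t,X_t,\mu_t)\big)\dd t\Big]-\E\Big[\int_{t_0}^{t_1}Z(t,X_t,\mu_t)\beta_t\,\dd t\Big].
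\end{equation}
Here $Z(t,x,m):=Z(t,m)(x)$ and $Z\beta:=(Z_i\cdot\beta)_{i\le K}$. The solution is \emph{global} if $V=\Xc$.
\end{definition}

For $K=1$, $\varsigma=1$, $t_1=T$ and a bounded Markovian drift, \eqref{eq:wbsde} is the identity of \cite[Definition 2.1]{Dj}.

\paragraph*{Approximate solutions}
A continuous function $g$ on an open set $O\subset\Xc$ is called \emph{regular} if it comes with a continuous \emph{jet} $Jg=(p,z):O\to\R\times\B$ such that, for every flow lying in $O$,
\begin{equation}\label{eq:jet}
g(\om_{t_1})-g(\om_{t_0})=\int_{t_0}^{t_1}\Big(p(\om_t)+\E\big[z(\om_t)(X_t)\cdot\beta_t\big]\Big)\dd t .
\end{equation}
The jet is part of the data, and $z$ is called the \emph{gradient} of $g$. The jet is \emph{uniformly bounded} if $|p|$ and $\sup_x|z(x)|$ are bounded on $O$. We shall use the following facts freely.
\begin{itemize}
\item The function $t$ is regular, with jet $(1,0)$. By It\^o's formula, if $\phi$ belongs to $\Tc$ or is a quadratic polynomial, then $\langle\phi,m\rangle$ is regular, with jet $(\frac{\varsigma^2}2\langle\Delta\phi,m\rangle,D\phi)$.
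\item A $C^1$ function of finitely many regular functions is regular, and its jet is given by the chain rule.
\item Regularity is a local property. It is preserved under locally uniform convergence of the functions and of their jets.
\end{itemize}
A terminal map $\psi$ is \emph{regular} if $(t,m)\mapsto\psi(m)$ is regular with a jet independent of $t$. Its gradient is denoted by $D\psi$. By It\^o's formula along flows of measures \cite[Section 5.6]{CD}, this holds when $\partial_x\delta_m\psi$ and $\partial_x^2\delta_m\psi$ are bounded and continuous.

The \emph{defect} of a regular map $Y:O\to\R^K$ with jet $(p,Z)$ is the continuous map
\[
\sE[Y](\om):=p(\om)+\sF(\om,Z(\om)).
\]
A pair $(Y,Z)$ with the continuity, boundedness and terminal properties of Definition \ref{def:sol} is therefore a solution if and only if $Y$ is regular on $V^\circ$, with gradient $Z$ and zero defect.

\begin{remark}\label{rem:obstructions}
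(i) \emph{Scalar equations have at most one solution.} We recall the argument of \cite{Dj}. Let $K=1$, let $\partial_zf$ be bounded, and let $(Y,Z)$ and $(Y',Z')$ be global solutions. By Lemma \ref{lem:peano}, a flow with feedback drift $\int_0^1\partial_zf(Z'+r(Z-Z'))\dd r$ starts from every point. Along this flow $Y-Y'$ is constant. Hence $Y=Y'$.

\smallskip
(ii) \emph{Linear systems may have no solution.} Let $d=1$, $K=2$, $f(z)=(z_2,-z_1)$ and $\psi(m)=(g(\overline m),0)$. Suppose that a solution exists near $(T,m_0)$. Take $t_0$ close to $T$ and $\xi\sim m_0$ independent of $W$. Let $u(t,y)$ be the value of $Y(t,\cdot)$ at the law of $\xi+y+\varsigma(W_t-W_{t_0})$. Using constant drifts in \eqref{eq:wbsde}, we see that $u$ is $C^1$ and that $u_1+\mathrm iu_2$ is holomorphic in $y+\mathrm it$. This function is real at $t=T$. By Schwarz reflection, $g$ must be analytic near $\overline m_0$.
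\end{remark}

\subsection{Flexibility and the correction of approximate solutions}

Given $(\om,z)\in\Xc\times\B^K$, a number $s$ and a bounded field $v\in\B$, we define, for $c\in\R^K$,
\begin{align*}
\sM c&:=s\,c+\int\partial_zf\big(t,x,m,z(x)\big)[c\otimes v(x)]\,m(\dd x),\\
\sQ(c)&:=\frac12\int\partial_z^2f\big(t,x,m,z(x)\big)[c\otimes v(x),c\otimes v(x)]\,m(\dd x).
\end{align*}
Adding $(sc,c\otimes v)$ to a jet changes its defect by $\sM c+\sQ(c)+O(|c|^3)$.

\paragraph*{Intuition of the construction}
Suppose that $\sM c=0$ and $\sQ(c)=\sM c'=q$. Let $h$ oscillate rapidly, with mean $0$ and mean square $1$. Then
\[
a:=\sqrt\lambda\,h\,c+\lambda(1-h^2)\,c'
\]
has mean zero. We may therefore hope that $(sa,a\otimes v)$ is close to the jet of a very small function. Adding this function changes the defect by
\[
\lambda(1-h^2)q+\lambda h^2q+O(\lambda^{3/2})=\lambda q+O(\lambda^{3/2}).
\]
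The oscillation cancels at leading order, so the gain $\lambda q$ is obtained at every point. This is why the iteration converges uniformly and produces a continuous $Z$.

\begin{definition}\label{def:wave}
Let $q\in\R^K$, $\eta>0$ and $\Nc\subset\Xc\times\B^K$. An \emph{$\eta$--wave for $q$ of order $N$} on $\Nc$ consists of $\phi_1,\dots,\phi_N\in\Tc$ and a continuous map $(s,\nu,c,c'):\Nc\to\R\times\R^N\times\R^K\times\R^K$ such that, with $v:=\sum_k\nu_kD\phi_k$,
\[
\sM c=0,\qquad|\sM c'-q|\le\eta,\qquad|\sQ(c)-q|\le\eta\qquad\text{on }\Nc .
\]
The wave is \emph{bounded by $R$} if $|c|$, $|c'|$ and $\sup_x|v(x)|$ are at most $R$.

The vector $q$ is \emph{admissible} at $(\om_0,z_0)$ if there is an $N$ such that, for every $\eta>0$, some neighborhood of $(\om_0,z_0)$ carries an $\eta$--wave for $q$ of order $N$. The point $(\om_0,z_0)$ is \emph{flexible} if the admissible vectors span $\R^K$. It is \emph{fully flexible} if the convex cone that they generate is $\R^K$.
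\end{definition}

Scalar equations and affine generators are never flexible, in agreement with Remark \ref{rem:obstructions}. The following theorem is the central result of the paper.

\begin{theorem}\label{thm:main}
Let $q_1,\dots,q_L\in\R^K$ and $N\ge1$. Let $\Gamma$ be a closed cone such that $\Gamma\setminus\{0\}$ lies in the interior of the convex cone generated by the $q_l$. There exists $\eta>0$ and, for all $r,R>0$, there exist $\delta,C>0$ with the following property.

Let $\overline Y$ be regular on an open set $O$, with gradient $\overline Z$. Assume that each $q_l$ has an $\eta$--wave of order $N$, bounded by $R$, on the tube
\[
\big\{(\om,z):\ \om\in O,\ \|z-\overline Z(\om)\|_m<r\big\}.
\]
Then, for every continuous $e:O\to\Gamma$ with $|e|\le\delta$ and every continuous $\eps:O\to(0,\infty)$, there is a regular map $Y$ on $O$, with gradient $Z$, such that
\[
\sE[Y]=\sE[\overline Y]+e,\qquad|Y-\overline Y|\le\min(\eps,|e|),\qquad\|Z-\overline Z\|_m\le C|e|^{1/2}\qquad\text{on }O .
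\]
The constants do not depend on $T$ or $\varsigma$. They depend on $f$ only through the bounds on $\partial_z^2f$ and $\partial_z^3f$.
\end{theorem}

\subsection{Existence and non--uniqueness results}

\begin{theorem}\label{thm:local}
Let $\psi$ be regular, and assume that $((T,m_0),D\psi(m_0))$ is flexible. Then some neighborhood $V$ of $(T,m_0)$ carries a continuum of continuous W--BSDE solutions associated to $(f,\psi)$, with $Y$ and $Z$ bounded. Any two of them differ in every neighborhood of $(T,m_0)$.
\end{theorem}

\begin{theorem}\label{thm:nonunique}
Let $(\overline Y,\overline Z)$ be a global continuous solution associated to $(f,\psi)$. Assume that $(\om_0,\overline Z(\om_0))$ is fully flexible for some $\om_0=(t_0,m_0)$ with $t_0<T$, and let $V$ be a neighborhood of $\om_0$. Then, for every sufficiently small $y\in\R^K$, there is a global continuous solution $(Y,Z)$ associated to $(f,\psi)$ such that
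\[
Y(\om_0)=\overline Y(\om_0)+y,\qquad(Y,Z)=(\overline Y,\overline Z)\ \text{outside }V,\qquad\|Z-\overline Z\|\le C|y|^{1/2}.
\]
\end{theorem}

Since the Wasserstein space has infinitely many directions, flexibility is common even when the state is one--dimensional.

\begin{proposition}\label{prop:generic}
Let $d=1$, let $m_0$ be absolutely continuous, and let $z_0\in\B^K$. Assume that the $2K$ functions
\[
x\mapsto\partial_{z_j}f_i\big(t_0,x,m_0,z_0(x)\big),\qquad1\le i\le K,\quad j=1,2,
\]
are linearly independent in $L^2(m_0)$. Set $G(x):=\partial^2_{z_1}f(t_0,x,m_0,z_0(x))\in\R^K$.

If the components of $G$ are linearly independent in $L^2(m_0)$, then $((t_0,m_0),z_0)$ is flexible. If $0$ is interior to the convex hull of $G(\operatorname{supp}m_0)$, then this point is fully flexible.
\end{proposition}

\begin{remark}
(i) At a given point, the two independence conditions are open and dense in $f$. They say that two Gram determinants do not vanish. They hold for
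\[
f_i^*:=\sum_{j\le2}a_{ij}(x)\sin\big(z_j-z_{0,j}(x)\big)+G_i(x)\big(1-\cos(z_1-z_{0,1}(x))\big)
\]
whenever $(a_{ij})$ and $(G_i)$ are independent families of bounded continuous functions. For any $f$, the determinants of $f+\tau f^*$ are then non--zero polynomials in $\tau$.

\smallskip
(ii) Consider the smooth generator
\[
f_1:=z_1\cos x+z_2\sin x+(1-\cos z_1)\cos x,\qquad f_2:=z_1\cos2x+z_2\sin2x+(1-\cos z_1)\sin x .
\]
It is Lipschitz in $z$ and does not depend on the measure. With a zero terminal condition, the classical BSDE has only the zero solution. The W--BSDE has a continuum of global continuous solutions, because $z_0=0$ is fully flexible at the standard Gaussian law.
\end{remark}

\subsection{Application to mean--field type games}

Let $b$, $B_i$ and $\ell_i$ be continuous functions of $(t,x,m)$. We assume that the matrices $B_i$ are bounded and that $|b|+|\ell_i|^{1/2}\le C(1+|x|+|m|_2)$. Starting from $X_t\sim m$, the state and the payoffs are
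\begin{equation}\label{eq:game}
\begin{gathered}
\dd X_r=\Big(b(r,X_r,\mu_r)+\sum_jB_j(r,X_r,\mu_r)a_{j,r}\Big)\dd r+\varsigma\,\dd W_r,\\
\mathcal J_i:=\E\Big[\int_t^T\Big(\ell_i(r,X_r,\mu_r)-\frac12|a_{i,r}|^2\Big)\dd r\Big]+\psi_i(\mu_T).
\end{gathered}
\end{equation}
The generator $f$ is given by \eqref{eq:gen}, and it satisfies our standing assumptions.

A \emph{strategy} is a continuous function $\alpha_i(t,x,m)$, defined for $t<T$, with $|\alpha_i|\le C(1+|x|+|m|_2)$. By Lemma \ref{lem:peano}, the closed--loop equation has a weak solution for every profile of strategies and every starting point. A profile $\alpha$ is a \emph{Nash equilibrium at $(t,m)$ with payoff $y\in\R^K$} if the following two conditions hold.
\begin{itemize}
\item Every closed--loop solution starting from $(t,m)$ has payoff $y$.
\item For each $i$, we have $\mathcal J_i\le y_i$ for every solution of \eqref{eq:game} in which the players $j\ne i$ use $\alpha_j$ and $a_i$ is any square--integrable progressively measurable process.
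\end{itemize}
The profile is a \emph{Markov perfect equilibrium} if it is a Nash equilibrium at every $(t,m)$. In particular, no deviation to another strategy is ruled out for lack of a trajectory.

The next statement is the verification argument of \cite{Dj}, applied to each player.

\begin{proposition}\label{prop:verif}
Let $(Y,Z)$ be a global continuous solution with $|Z(t,x,m)|\le C(1+|x|+|m|_2)$. Then $\alpha_i:=B_i^\top Z_i$ defines a Markov perfect equilibrium, with payoff $Y$.
\end{proposition}

\begin{proof}
If player $i$ uses $a_i$ and the others use $\alpha_j$, the drift is $\beta=b+\sum_{j\ne i}A_jZ_j+B_ia_i$. Thus
\[
f_i(Z)-Z_i\cdot\beta=\ell_i-\tfrac12|a_i|^2+\tfrac12|a_i-B_i^\top Z_i|^2 .
\]
By \eqref{eq:wbsde},
\begin{equation}\label{eq:verif}
\mathcal J_i=Y_i(t,m)-\frac12\E\int_t^T|a_{i,r}-\alpha_i(r,X_r,\mu_r)|^2\dd r,
\end{equation}
which gives both conditions.
\end{proof}

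For a point $(\om,z)$, a bounded field $v$ and $i\ne j$, we set
\[
\Ic_{ij}(v):=\int z_i\cdot A_jv\,\dd m,\qquad n_j(v):=\int v\cdot A_jv\,\dd m .
\]
The \emph{externality} $\Ic_{ij}(v)$ is the first--order effect on player $i$ when player $j$ changes her action by $B_j^\top v$.

\begin{definition}\label{def:nd}
The point $(\om,z)$ is \emph{non--degenerate} if one of the following conditions holds.
\begin{itemize}
\item[(S)] \emph{Shared control.} We have $A_1\equiv\dots\equiv A_K=:A$, and the map $\phi\mapsto(\int z_i\cdot AD\phi\,\dd m)_{i\le K}$ sends $\Tc$ onto $\R^K$.
\item[(I)] \emph{Independent externalities.} The map $\phi\mapsto(\Ic_{ij}(D\phi))_{i\ne j}$ sends $\Tc$ onto $\R^{K(K-1)}$. It vanishes at some $\phi_*\in\Tc$ such that $n_j(D\phi_*)>0$ for all $j$.
\end{itemize}
When the $B_j$ are constant, we denote by $\Gc$ the set of $\gamma\in(\R^d)^K$ such that the constant field $z=\gamma$ satisfies (S) or (I) with $\Tc$ replaced by the linear functions. This condition does not involve $\om$.
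\end{definition}

For example, if $A_j=I_d$ for all $j$, then $\gamma\in\Gc$ as soon as $\gamma_1,\dots,\gamma_K$ are linearly independent. Suppose instead that each player $j$ controls her own block of at least $K$ coordinates. Then $\gamma\in\Gc$ as soon as, for each $j$, the $j$--th blocks of $(\gamma_i)_{i\ne j}$ are linearly independent.

\begin{proposition}\label{prop:gameflex}
For the generator \eqref{eq:gen}, every non--degenerate point is fully flexible.
\end{proposition}

\begin{theorem}\label{thm:games}
Let $\psi$ be regular.
\begin{enumerate}[label={\rm(\roman*)}]
\item {\rm Local existence.} Assume that $\ell$ and $\psi$ are bounded and that $((T,m_0),D\psi(m_0))$ is non--degenerate. Then there is a profile of strategies which is a Nash equilibrium at every point of a neighborhood of $(T,m_0)$.

\item {\rm Short horizons.} Assume that the $B_j$ are constant and that $b$ and $D\psi$ are bounded. Assume also that $\int D\psi(m)\,\dd m$ stays in a compact set $\Kc\subset\Gc$, and that $\sE[\psi]$ is regular with a uniformly bounded jet. Then a Markov perfect equilibrium exists if $T\le T_0$, where $T_0>0$ depends only on $(B_j)$, $\Kc$ and these bounds.

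\item {\rm All horizons.} Assume that the $B_j$ are constant, that $b$ and $\ell$ are bounded, and that
\[
\psi_i(m)=\Lambda\,\gamma_i\cdot\overline m+\psi_i^0(m),
\]
where $\gamma\in\Gc$ and $\psi^0$ has a uniformly bounded jet. Set $h_i:=\gamma_i\cdot\sum_jA_j\gamma_j-\frac12\gamma_i\cdot A_i\gamma_i$. There are $\kappa>0$, depending only on $(B_j)$ and $\gamma$, and $\Lambda_0$, depending also on these bounds but not on $T$, with the following property. For all $\Lambda\ge\Lambda_0$, $|y|\le\kappa$ and $\eps>0$, there is a Markov perfect equilibrium whose payoff satisfies
\[
\big|Y(t,m)-\psi(m)-\Lambda^2(T-t)(h+y)\big|\le\eps\,(T-t)\qquad\text{on }\Xc .
\]
\end{enumerate}
In {\rm(ii)} and {\rm(iii)}, the equilibria are given by global continuous W--BSDE solutions.
\end{theorem}

The condition on $\sE[\psi]$ in (ii) is a smoothness requirement on the data. In (i) and (iii), the coefficients $b$ and $\ell$ are merely continuous. No concavity or monotonicity in the measure is assumed.

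\begin{theorem}\label{thm:folk}
Let $(\overline Y,\overline Z)$ be as in Proposition \ref{prop:verif}. Assume that $(\om_0,\overline Z(\om_0))$ is non--degenerate for some $\om_0=(t_0,m_0)$ with $t_0<T$, and let $V$ be a neighborhood of $\om_0$. Then every vector sufficiently close to $\overline Y(\om_0)$ is the payoff at $\om_0$ of a Markov perfect equilibrium which coincides with $(B_i^\top\overline Z_i)_i$ outside $V$. In particular, some Markov perfect equilibrium is strictly better at $\om_0$ for all the players.
\end{theorem}

\begin{proof}
Combine Proposition \ref{prop:gameflex}, Theorem \ref{thm:nonunique} and Proposition \ref{prop:verif}.
\end{proof}

\begin{remark}
(i) In a linear--quadratic game of the form \eqref{eq:game}, a solution of the Riccati equations gives a pair $(\overline Y,\overline Z)$ as in Proposition \ref{prop:verif}. If this pair is non--degenerate at one point, then the Riccati equilibrium is not unique among continuous feedback strategies of linear growth, however short the horizon.

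\smallskip
(ii) Let $A_j=I_d$ and $\psi=\langle g,m\rangle$, and let $b$ and $\ell$ be independent of $m$. Suppose that the classical stochastic game has a $C^{1,2}$ solution $u$ with bounded derivatives. Then $(\langle u(t,\cdot),m\rangle,Du)$ solves the W--BSDE. If $1,g_1,\dots,g_K$ are linearly independent, the choices $\phi=u_k(t,\cdot)$ show that (S) holds for $t$ near $T$ and $m$ of full support. Thus, already for $d=1$, allowing the players to observe the law of the state creates a continuum of equilibria.

\smallskip
(iii) Some interaction between the players is necessary. If a player is unaffected by the others, then \eqref{eq:verif} forces her component of $Y$ to be the value function of a control problem. That function is unique, and it need not be differentiable.
\end{remark}

\subsection{Application to systems of Hamilton--Jacobi equations}

Let the $B_j$ be constant, and let $b$ and $\ell$ be continuous functions of $(t,x)$, of linear and quadratic growth respectively. By a \emph{classical solution} of \eqref{eq:HJ} we mean a solution $u\in C([0,T]\times\R^d)\cap C^1([0,T)\times\R^d)$ with $|Du|\le C(1+|x|)$. Such a solution gives a feedback Nash equilibrium of the deterministic game, in continuous strategies.

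\begin{corollary}\label{cor:HJ}
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $b,\ell\in C_b^1$ and $g\in C^2$. Assume that $D^2g$ is bounded and that $Dg$ takes values in a compact subset of $\Gc$. Then \eqref{eq:HJ} has a classical solution if $T$ is small.
\item Let $b$ and $\ell$ be bounded, and let $g_i=\Lambda\gamma_i\cdot x+g_i^0$, where $\gamma\in\Gc$ and $g^0\in C^1$ has a bounded gradient. Then \eqref{eq:HJ} has a continuum of classical solutions if $\Lambda\ge\Lambda_0$, with $\Lambda_0$ independent of $T$.
\item Let $\overline u$ be a classical solution with $D\overline u(t_0,x_0)\in\Gc$ for some $t_0<T$. Then the values $u(t_0,x_0)$ of the classical solutions with the same data fill a neighborhood of $\overline u(t_0,x_0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\varsigma=0$, with the data $b(t,\overline m)$, $\ell(t,\overline m)$ and $g(\overline m)$. A classical solution $\overline u$ gives the global continuous solution $(\overline u(t,\overline m),D\overline u(t,\overline m))$.

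Conversely, let $(Y,Z)$ be a global continuous solution with $Z$ of linear growth, and set $u(t,x):=Y(t,\delta_x)$. Along straight lines, \eqref{eq:wbsde} shows that $u$ has the continuous derivative $-f(t,x,Z)+Z\beta$ in each direction $(1,\beta)$, where $Z=Z(t,x,\delta_x)$. Hence $u$ is a classical solution. It remains to apply Theorem \ref{thm:games} for (i) and (ii), and Theorem \ref{thm:nonunique} with Proposition \ref{prop:gameflex} for (iii).
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Correction of approximate solutions}

We set $H:=2^{(N+3)/2}$. The next lemma makes the computation preceding Definition \ref{def:wave} rigorous.

\begin{lemma}\label{lem:step}
Let $Y$ be regular on $O$, with gradient $Z$. Assume that $q$ has an $\eta$--wave of order $N$, bounded by $R$, on a set containing the graph of $Z$. Let $\lambda:O\to[0,1]$ and $\eps:O\to(0,\infty)$ be continuous. Then there is a regular map $Y'$ on $O$, with gradient $Z'$, such that
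\begin{gather*}
|Y'-Y|\le\eps,\qquad\|Z'-Z\|_m\le C_1\sqrt\lambda+\eps,\\
\big|\sE[Y']-\sE[Y]-\lambda q\big|\le3H^2\eta\lambda+C_1\lambda^{3/2}+\eps .
\end{gather*}
The constant $C_1$ depends only on $N$, $R$ and the bounds on $\partial_z^2f$ and $\partial_z^3f$.
\end{lemma}

\begin{proof}
Evaluate the wave at $(\om,Z(\om))$. This gives continuous functions $(s,\nu,c,c')$ on $O$. Apply Lemma \ref{lem:corr} with $\alpha=\sqrt\lambda\,c$, $\alpha'=\lambda c'$ and a continuous tolerance $\eps'>0$. We obtain a regular map $w$ and a function $h$ with $|h|\le H$ such that
\[
|w|\le\eps',\qquad\|Jw-(sa,a\otimes v)\|\le\eps',\qquad\text{where }a:=\sqrt\lambda\,hc+\lambda(1-h^2)c' .
\]
Set $Y':=Y+w$. Since $\sup_x|a\otimes v|\le C\sqrt\lambda$, Taylor's formula gives
\[
sa+\sF(\om,Z+a\otimes v)-\sF(\om,Z)=\sM a+\sQ(a)+O(\lambda^{3/2}).
\]
We have $\sM a=\lambda(1-h^2)\sM c'$, because $\sM c=0$. We also have $\sQ(a)=\lambda h^2\sQ(c)+O(\lambda^{3/2})$. The right--hand side therefore differs from $\lambda q$ by at most
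\[
\big(|1-h^2|+h^2\big)\eta\lambda+C_1\lambda^{3/2}\le3H^2\eta\lambda+C_1\lambda^{3/2}.
\]
Finally, take $\eps'\le1$. By \eqref{eq:lip}, replacing $(sa,a\otimes v)$ with $Jw$ changes the defect by at most $\Theta\eps'$. It changes the gradient, in the norm $\|\cdot\|_m$, by at most the same amount. Here $\Theta\ge1$ is a continuous function on $O$ which does not depend on $\eps'$. It suffices to choose $\eps':=\min(1,\eps/\Theta)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{Step 1 : decomposition in the cone.} Choose $\kappa\in(0,\frac12)$ so small that the closed cone
\[
\Gamma':=\{y+y':\ y\in\Gamma,\ |y'|\le\kappa|y|\},
\]
with the origin removed, still lies in the interior of the cone generated by the $q_l$. An interior point is a combination of the $q_l$ with strictly positive coefficients. Since the $q_l$ span $\R^K$, the coefficients can be chosen continuously near that point. We use a partition of unity on the unit sphere of $\Gamma'$ and extend by homogeneity. This gives continuous maps $\lambda_l:\Gamma'\to[0,\infty)$ and a constant $C_0\ge1$ such that
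\[
y=\sum_l\lambda_l(y)q_l,\qquad\sum_l\lambda_l(y)\le C_0|y| .
\]
We fix $\eta:=\kappa/(36H^2C_0)$. Given $r$ and $R$, let $C_1$ be the constant of Lemma \ref{lem:step}, and set $C_2:=LC_1\sqrt{C_0}+1$. Choose $\delta>0$ such that
\begin{equation}\label{eq:delta}
C_0\delta\le1,\qquad C_1C_0^{3/2}\sqrt\delta\le\kappa/12,\qquad4C_2\sqrt\delta<r .
\end{equation}

\textbf{Step 2 : iteration.} We work on the open set $O':=\{e\ne0\}$. Starting from $Y^0:=\overline Y$, we construct regular maps $Y^n$, with gradients $Z^n$, such that
\begin{gather}
\big|\sE[Y^n]-\sE[\overline Y]-(1-2^{-n})e\big|\le\kappa2^{-n-1}|e|,\label{eq:it1}\\
|Y^{n+1}-Y^n|\le2^{-n-1}\min(\eps,|e|),\qquad\|Z^{n+1}-Z^n\|_m\le C_22^{-n/2}|e|^{1/2}.\label{eq:it2}
\end{gather}
The bound \eqref{eq:it1} holds for $n=0$. Given $Y^n$, set
\[
y_n:=\sE[\overline Y]+(1-2^{-n-1})e-\sE[Y^n].
\]
By \eqref{eq:it1}, we have $|y_n-2^{-n-1}e|\le\kappa2^{-n-1}|e|$. Hence $y_n$ is a continuous map into $\Gamma'$, and $|y_n|\le2^{-n}|e|$.

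We apply Lemma \ref{lem:step} successively for $l=1,\dots,L$, with the vector $q_l$, the amplitude $\lambda_l(y_n)\le1$, and the tolerance
\[
\eps_n:=\frac{\kappa}{12L}\,2^{-n}\min(\eps,|e|).
\]
The changes of the gradient during these steps add up to at most $C_22^{-n/2}|e|^{1/2}$. Each intermediate gradient is thus within $4C_2\sqrt\delta<r$ of $\overline Z$, so that each application of the lemma is legitimate. Let $Y^{n+1}$ be the result. Then \eqref{eq:it2} holds. Moreover, by \eqref{eq:delta} and the choice of $\eta$,
\begin{align*}
\big|\sE[Y^{n+1}]-\sE[Y^n]-y_n\big|
&\le3H^2\eta C_02^{-n}|e|+C_1\big(C_02^{-n}|e|\big)^{3/2}+L\eps_n\\
&\le\kappa2^{-n-2}|e| .
\end{align*}
This is \eqref{eq:it1} at rank $n+1$.

\medskip
\textbf{Step 3 : passage to the limit.} By \eqref{eq:it2}, the pair $(Y^n,Z^n)$ converges uniformly on $O'$ to a pair $(Y,Z)$ which satisfies the required estimates, with $C=4C_2$. The first component of $JY^n$ is $\sE[Y^n]-\sF(\cdot,Z^n)$. It converges locally uniformly, by \eqref{eq:it1} and \eqref{eq:lip}. Hence $Y$ is regular on $O'$, and $\sE[Y]=\sE[\overline Y]+e$ there.

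Extend $w:=Y-\overline Y$ and its jet by zero on $O\setminus O'$. On all of $O$, the extended jet equals
\[
\big(e-\sF(\cdot,Z)+\sF(\cdot,\overline Z),\ Z-\overline Z\big).
\]
Since $|w|\le|e|$ and $\|Z-\overline Z\|\le C|e|^{1/2}$, both extensions are continuous. Along a flow lying in $O$, the identity \eqref{eq:jet} for $w$ holds on each component of $\{t:e(\om_t)\ne0\}$, and by continuity on its closure. Outside this set, both $w(\om_t)$ and the integrand vanish. Summing over the components gives \eqref{eq:jet} on the whole interval. Thus $Y=\overline Y+w$ is regular on $O$.
\end{proof}

\subsection{Existence and non--uniqueness}

We shall use the following observation twice. Let $(\om_0,\overline Z(\om_0))$ be flexible, with $\overline Z$ continuous. Choose admissible vectors $q_1,\dots,q_L$ which span $\R^K$, and a corresponding cone $\Gamma$ with non--empty interior. At a fully flexible point, we may take $\Gamma=\R^K$. Let $N$ be a common order, and let $\eta$ be given by Theorem \ref{thm:main}. The $\eta$--waves are continuous, hence bounded near the point. So there are a neighborhood $V_0$ of $\om_0$ and $r>0$ such that these waves are defined and bounded on the tube of radius $2r$ around $\overline Z$ over $V_0$. We take $V_0$ so small that $|m|_2$ and $\|\overline Z\|$ are bounded on it, and we let $\delta$ be given by Theorem \ref{thm:main}.

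\subsubsection{Proof of Theorem \ref{thm:local}}

\begin{proof}
Apply the observation with $\om_0=(T,m_0)$ and $\overline Z=D\psi$. Let $S$ be a closed ball of positive radius in the interior of $\Gamma\cap\{|y|\le\delta\}$. Set $E_0:=\sE[\psi](\om_0)$ and, for $y\in S$,
\[
\overline Y^y:=\psi+(T-t)(E_0+y).
\]
This map has gradient $D\psi$, and $-\sE[\overline Y^y]=y+E_0-\sE[\psi]$. Choose a neighborhood $V\subset V_0$ of $\om_0$ on which $\psi$ is bounded and on which, for all $y\in S$, the map $e:=-\sE[\overline Y^y]$ takes values in $\Gamma\cap\{|\cdot|\le\delta\}$.

Theorem \ref{thm:main}, applied on $V^\circ$ with $\eps=(T-t)^2$, gives a regular map $Y^y$ with zero defect and bounded gradient such that $|Y^y-\overline Y^y|\le(T-t)^2$. This map extends continuously by $\psi$ at $t=T$, so it is a solution on $V$. Finally,
\[
\frac{Y^y(t,m_0)-\psi(m_0)}{T-t}\longrightarrow E_0+y\qquad\text{as }t\to T .
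\]
Different values of $y$ therefore give solutions which differ in every neighborhood of $\om_0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:nonunique}}

\begin{proof}
Apply the observation with $\Gamma=\R^K$ and $V_0\subset V\cap\{t<T\}$. Let $\chi$ be a bump function at $\om_0$ supported in $V_0$, as defined in Appendix \ref{app:approx}. Set $\overline Y^y:=\overline Y+\chi y$ and $e:=-\sE[\overline Y^y]$.

The map $e$ vanishes near $\om_0$ and outside the support of $\chi$. By \eqref{eq:lip}, we have $|e|\le C|y|$. For small $y$, we thus have $|e|\le\delta$, and the gradient of $\overline Y^y$ is within $r$ of $\overline Z$. Theorem \ref{thm:main} gives a regular map $Y$ on $V_0$ with zero defect. Wherever $e=0$, this map and its jet coincide with those of $\overline Y^y$. Hence $Y(\om_0)=\overline Y(\om_0)+y$, and extending $Y$ by $\overline Y$ outside $V_0$ gives the required global solution.
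\end{proof}

\subsubsection{Proof of Proposition \ref{prop:generic}}

\begin{proof}
It suffices to show that $q:=G(x_0)$ is admissible for every $x_0\in\operatorname{supp}m_0$. Every $v\in C_c^\infty(\R)$ is the derivative of an element of $\Tc$. For such $v$, set
\[
\mathsf L(\om,z)v:=\Big(\int\partial_{z_1}f\,v\,\dd m,\ \int\partial_{z_2}f\,v\,\dd m\Big)\in\R^{2K}.
\]
By the independence assumption, $\mathsf L$ is onto at the given point. Its restriction to some subspace of dimension $2K$ therefore has a continuous inverse $\mathsf R(\om,z)$ near that point.

Fix $\eta>0$. Choose $a\in C_c^\infty(\R)$, concentrated near $x_0$, such that $|\frac14\int a^2G\,\dd m_0-q|<\eta$. For $k\in\mathbb N$ and $\tau>0$, set $v_*(x):=a(x)\cos(kx)$ and
\[
v:=v_*+\mathsf R(\om,z)\big((0,\tau q)-\mathsf L(\om,z)v_*\big),\qquad s:=0,\qquad c:=\bfe_1,\qquad c':=\bfe_2/\tau .
\]
Then $\sM c=0$ and $\sM c'=q$ on a neighborhood of the point.

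At the point itself, let $k\to\infty$ and $\tau\to0$. By the Riemann--Lebesgue lemma, $\sup|v-v_*|\to0$ and
\[
\sQ(c)=\frac12\int Gv^2\,\dd m_0\longrightarrow\frac14\int a^2G\,\dd m_0 .
\]
Fix $k$ and $\tau$ such that $|\sQ(c)-q|<\eta$ at the point. By continuity, this inequality holds nearby. We have constructed an $\eta$--wave of order $2K+1$.
\end{proof}

\subsection{Mean--field type games}

\subsubsection{Proof of Proposition \ref{prop:gameflex}}

\begin{proof}
Set $\sigma:=s+\int v\cdot(b+\sum_jA_jz_j)\,\dd m$. Given $v$, we can prescribe $\sigma$ through a continuous choice of $s$. Expanding \eqref{eq:gen} gives
\[
(\sM c)_k=\sigma c_k+\sum_{l\ne k}\Ic_{kl}(v)c_l,\qquad
\sQ_k(c)=c_k\sum_ln_l(v)c_l-\frac12n_k(v)c_k^2 .
\]
Fix $i\ne j$. We show that $\bfe_i$ is admissible, and that so is a vector $-\theta\bfe_i-\theta'\bfe_j$ with $\theta,\theta'>0$. As $i$ and $j$ vary, these vectors generate the cone $\R^K$.

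\medskip
\textbf{Case (S).} Write $\pi_k(v):=\int z_k\cdot Av\,\dd m$ and $n:=n_1(v)$. Then
\[
(\sM c)_k=(\sigma-\pi_k)c_k+\pi_k\sum_lc_l,\qquad\sQ_k(c)=n\,c_k\Big(\sum_lc_l-\frac12c_k\Big).
\]
Choose $\phi_1,\dots,\phi_K$ such that $\nu\mapsto\pi(v)$ is invertible at the point, and hence nearby. We can then prescribe any constant $\pi\ne0$ by a continuous choice of $\nu$. The Cauchy--Schwarz inequality gives $n>0$. Each of the following two choices satisfies $\sM c=0$ and $\sM c'=\sQ(c)=q$ identically:
\[
\begin{array}{c|c|c|c|c}
\pi&\sigma&c&c'&q\\ \hline
\bfe_i&0&\sqrt{2/n}\;\bfe_i&\bfe_j&\bfe_i\\
\bfe_i+\bfe_j&1&\sqrt{2/n}\,(\bfe_i-\bfe_j)&-\bfe_j&-\bfe_i-\bfe_j
\end{array}
\]

\textbf{Case (I).} The restriction of $\Ic=(\Ic_{kl})_{k\ne l}$ to a suitable space of gradients, of dimension $K(K-1)$, has a continuous inverse $\mathsf R$ near the point. Let $M_0$ be a matrix whose diagonal entries are all equal, and let $M_0'$ be its off--diagonal part. For $\tau>0$, the choice
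\[
v:=D\phi_*+\mathsf R\big(\tau M_0'-\Ic(D\phi_*)\big),\qquad\sigma:=\tau(M_0)_{11}
\]
gives $\sM=\tau M_0$ near the point. At the point itself, $v\to D\phi_*$ uniformly as $\tau\to0$. Let $n_k>0$ now denote the value of $n_k(D\phi_*)$ at the point, and consider the following two choices:
\[
\begin{array}{c|c|c|c}
M_0&c&c'&q\\ \hline
\bfe_i\bfe_j^\top&\sqrt{2/n_i}\;\bfe_i&\bfe_j/\tau&\bfe_i\\[2pt]
I+\frac{n_j}{n_i}\bfe_i\bfe_j^\top+\frac{n_i}{n_j}\bfe_j\bfe_i^\top&\sqrt2\,(\bfe_i/n_i-\bfe_j/n_j)&-\bfe_j/(\tau n_j)&-\bfe_i/n_i-\bfe_j/n_j
\end{array}
\]
In both cases, $\sM c=0$ and $\sM c'=q$ near the point. At the point, $\sQ(c)\to q$ as $\tau\to0$. Taking first $\tau$ and then the neighborhood small enough, we obtain an $\eta$--wave of order $K(K-1)+1$.
\end{proof}

For constant control matrices, these waves can be chosen uniformly over the whole space.

\begin{lemma}\label{lem:global}
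Let the $B_j$ be constant and let $\Kc\subset\Gc$ be compact. There is $\delta_0>0$, depending only on $(B_j)$ and $\Kc$, with the following property. Let $\overline Y$ be regular on $\Xc$, with gradient $\overline Z$, and assume that
\[
\overline Y(T,\cdot)=\psi,\qquad|\sE[\overline Y]|\le\delta_0,\qquad\operatorname{dist}\Big(\int\overline Z(\om)\,\dd m,\ \Kc\Big)\le\delta_0\quad\text{on }\Xc .
\]
Then, for every $\eps>0$, there is a global continuous solution $(Y,Z)$ such that $|Y-\overline Y|\le\eps(T-t)$ and $\|Z-\overline Z\|$ is bounded.
\end{lemma}

\begin{proof}
Let $\gamma\in\Kc$, and carry out the preceding proof with linear test functions. Then $(\sigma,\nu,c,c')$, $\sM$ and $\sQ$ depend on $(\om,z)$ only through $\int z\,\dd m$. They do not depend on $b$, $\ell$, $T$ or $\varsigma$. Thus, for some $r_\gamma>0$, the waves required by Theorem \ref{thm:main} with $\Gamma=\R^K$ exist and are bounded on
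\[
\Big\{(\om,z):\ \Big|\int z\,\dd m-\gamma\Big|<3r_\gamma\Big\}.
\]
Cover $\Kc$ by finitely many open balls $U_k$, with centers $\gamma^k$ and radii $r_k:=r_{\gamma^k}$, $1\le k\le k_0$. Choose continuous functions $\chi_k$ with values in $[0,1]$, compactly supported in $U_k$, whose sum is $1$ near $\Kc$.

Write $P(\om):=\int\overline Z(\om)\,\dd m$. For $k=1,\dots,k_0$, apply Theorem \ref{thm:main} to the current map on the open set $\{t<T,\ P\in U_k\}$. We take $e_k:=-\chi_k(P)\,\sE[\overline Y]$ and the tolerance $\eps(T-t)/k_0$. Each correction vanishes where $\chi_k(P)=0$, so it extends by zero to a regular map on $\{t<T\}$.

The total change of the gradient is at most $C\sqrt{\delta_0}$ in $\|\cdot\|_m$. For small $\delta_0$, this is less than $\min_kr_k$. At step $k$, the tube of radius $r_k$ around the current gradient then lies in the domain of the waves, which justifies each application. For small $\delta_0$ we also have $\sum_k\chi_k(P)=1$. Hence the final map has zero defect.
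\end{proof}

\subsubsection{Proof of Theorem \ref{thm:games}}

\begin{proof}
\textbf{(i)} Proposition \ref{prop:gameflex} and Theorem \ref{thm:local} give a bounded solution $(Y,Z)$ on a neighborhood $V$ of $(T,m_0)$. Choose $r>0$ and a continuous function $\chi:\Xc\to[0,1]$, supported in $V$, which is equal to $1$ on
\[
V_1:=\{t\ge T-r,\ \mathcal W_2(m,m_0)\le2r\}.
\]
Then $\alpha_i:=\chi B_i^\top Z_i$, extended by zero, is a strategy.

Consider a starting point with $t\ge T-\tau$ and $\mathcal W_2(m,m_0)\le r$, where $\tau\le\min(r,1)$. If player $i$ deviates to $a_i$, the linear growth of the coefficients and Gronwall's lemma give
\[
\sup_{t\le s\le T}\E|X_s-X_t|^2\le C\tau\Big(1+\E\int_t^T|a_{i,s}|^2\dd s\Big),
\]
with $C$ independent of $\tau$. If nobody deviates, the same bound holds without the integral. Fix $R_0$ such that
\[
R_0/2>\sup|\psi|+T\sup|\ell|+\sup_V|Y|,
\]
and then fix $\tau$ such that $C\tau(1+R_0)\le r^2$.

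Closed--loop solutions, and deviations with $\E\int|a_i|^2\le R_0$, lie in $V_1$. They therefore satisfy \eqref{eq:verif}. Every other deviation has $\mathcal J_i<-\sup_V|Y|$. Hence $\alpha$ is a Nash equilibrium at $(t,m)$, with payoff $Y(t,m)$.

\medskip
\textbf{(ii)} Let $(p,z)$ be the jet of $\sE[\psi]$, and set $\overline Y:=\psi+(T-t)\sE[\psi]$. Its gradient is $\overline Z=D\psi+(T-t)z$, and
\[
\sE[\overline Y]=(T-t)p+\sF(\cdot,\overline Z)-\sF(\cdot,D\psi).
\]
By \eqref{eq:gen} and the assumed bounds, $\sE[\overline Y]$ and $\overline Z-D\psi$ are uniformly $O(T)$ for $T\le1$. For small $T$, we conclude by Lemma \ref{lem:global} and Proposition \ref{prop:verif}.

\medskip
\textbf{(iii)} We use a change of time. A pair $(Y,Z)$ is a solution for the data $(T,\varsigma,b,\ell,\psi)$ if and only if $\Lambda^{-1}(Y,Z)(t/\Lambda,\cdot)$ is a solution for the data
\[
\big(\Lambda T,\ \varsigma/\sqrt\Lambda,\ \Lambda^{-1}b(t/\Lambda,\cdot),\ \Lambda^{-2}\ell(t/\Lambda,\cdot),\ \Lambda^{-1}\psi\big).
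\]
If $(p,z)$ is the jet of $\psi^0$, then $\psi^0/\Lambda$ has jet $(p/\Lambda^2,z/\Lambda)$ in the rescaled problem. For that problem, set
\[
\overline Y(t,m):=\Lambda^{-1}\psi(m)+(\Lambda T-t)(h+y).
\]
Uniformly on the whole space, its gradient is $\gamma+O(1/\Lambda)$ and its defect is $-y+O(1/\Lambda)$. The constants depend only on $(B_j)$, $\gamma$ and the assumed bounds.

Let $\delta_0$ be given by Lemma \ref{lem:global} for $\Kc=\{\gamma\}$, and set $\kappa:=\delta_0/2$. For $|y|\le\kappa$ and large $\Lambda$, the lemma applies with the tolerance $\eps/\Lambda^2$. Undoing the change of time gives a global solution with the stated estimate. Proposition \ref{prop:verif} completes the proof.
\end{proof}

\appendix
\section{Technical results}\label{app}

\subsection{Approximation by regular maps}\label{app:approx}

The topology of $\Xc$ is generated by the regular functions $t$, $\langle|x|^2,m\rangle$ and $\langle\phi,m\rangle$, $\phi\in C_c^\infty(\R^d)$. Their jets are bounded in $\R\times\B$. Let $V$ be a neighborhood of a point $\om$. Composing finitely many of these functions with a smooth cut--off, we obtain a regular function $\chi:\Xc\to[0,1]$ which equals $1$ near $\om$ and has closed support in $V$. Its jet is bounded, and vanishes near $\om$ and outside the support. We call $\chi$ a \emph{bump function} at $\om$.

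\begin{lemma}\label{lem:approx}
Let $O\subset\Xc$ be open, and let $u:O\to\R$ and $\eps:O\to(0,\infty)$ be continuous. There are regular functions $\widetilde u$ and $\zeta$ on $O$ such that
\[
|\widetilde u-u|\le\eps,\qquad0<\zeta\le\eps,\qquad\|J\zeta\|\le1 .
\]
\end{lemma}

\begin{proof}
By the Lindel\"of property, $O$ is covered by countably many sets $\{\chi_k>0\}$, where $\chi_k$ is a bump function at some $\om_k$, supported in $O$. We may take the supports so small that $|u-u(\om_k)|\le\eps$ and $\eps\ge\eps_k$ on them, for constants $\eps_k\in(0,1)$. Choose $a_k>0$ such that
\[
a_k\big(1+|u(\om_k)|\big)\big(1+\sup\|J\chi_k\|\big)\le2^{-k}\eps_k,\qquad k\ge1 .
\]
The series $\zeta:=\sum_ka_k\chi_k$ and $\sum_ka_ku(\om_k)\chi_k$ converge uniformly, together with their jets. Take for $\widetilde u$ the second series divided by $\zeta$.
\end{proof}

\subsection{Oscillations in a variable direction}

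The direction $(s,v)$ of a wave depends on the current gradient. It is only continuous, and it need not be the jet of any phase function. The next lemma shows that one can nevertheless oscillate in this direction.

\begin{lemma}\label{lem:corr}
Let $O\subset\Xc$ be open and let $\phi_1,\dots,\phi_N\in\Tc$. Let
\[
(s,\nu,\alpha,\alpha',\eps):O\to\R\times\R^N\times\R^K\times\R^K\times(0,\infty)
\]
be continuous, and set $v:=\sum_k\nu_kD\phi_k$ and $H:=2^{(N+3)/2}$. There are a regular map $w:O\to\R^K$ and a function $h:O\to[-H,H]$ such that, with $a:=h\alpha+(1-h^2)\alpha'$,
\[
|w|\le\eps,\qquad\|Jw-(sa,a\otimes v)\|\le\eps\qquad\text{on }O .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 : reductions.} Set
\[
\xi:=\big(t,\langle\phi_1,m\rangle,\dots,\langle\phi_N,m\rangle\big),\qquad
\theta:=\Big(s-\frac{\varsigma^2}2\sum_k\nu_k\langle\Delta\phi_k,m\rangle,\ \nu\Big)\in\R^{N+1}.
\]
Then $(s,v)=\theta\cdot J\xi$, so the target jet is $a\otimes(\theta\cdot J\xi)$. We write $\|J\xi\|:=\sum_k\|J\xi_k\|$.

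The bound $H$ is fixed in advance. By Lemma \ref{lem:approx}, we may therefore assume that $\theta$, $\alpha$ and $\alpha'$ are regular. Taking the reciprocal of a function $\zeta$ from the same lemma, we obtain a regular function $\rho$ such that $\|J\rho\|\le\rho^2$ and
\[
\rho\ge1+\eps^{-1}+|\theta|+|\alpha|+|\alpha'|+\|J\theta\|+\|J\alpha\|+\|J\alpha'\|+\|J\xi\| .
\]

\textbf{Step 2 : a partition of unity of bounded multiplicity.} Let $\chi\in C_c^\infty(-1,1)$ satisfy $\sum_{n\in\mathbb Z}\chi(\cdot-n)^2=1$. Set $D:=2^{N+2}$ and $M_n:=24D^2\sqrt{N+1}\,(n+1)^3$. For $n\ge1$ and $j\in\mathbb Z^{N+1}$, define
\[
\chi_{n,j}:=\chi(\rho-n)\prod_{k=0}^N\chi(M_n\theta_k-j_k),\qquad\theta^{n,j}:=j/M_n .
\]
On the support of $\chi_{n,j}$ we have $|\theta|\le\rho\le n+1$. For each $n$, only finitely many $\chi_{n,j}$ are thus non--zero. The family is locally finite, and we relabel it as $(\chi_l,\theta^l)_{l\ge1}$. It has the following properties.
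\begin{itemize}
\item We have $\sum_l\chi_l^2=1$, and each point belongs to at most $D$ supports.
\item On the support of $\chi_l$, the functions $\rho$ and $\|J\chi_l\|$ are bounded, and
\begin{equation}\label{eq:frozen}
|\theta-\theta^l|\le\frac1{24D^2\rho^3}.
\end{equation}
\end{itemize}

\textbf{Step 3 : the oscillations.} Let $k_l>0$ be frequencies with $k_{l+1}\ge2k_l$. Set
\[
\vartheta_l:=k_l\,\theta^l\cdot\xi,\qquad h:=\sqrt2\sum_l\chi_l\cos\vartheta_l .
\]
By the Cauchy--Schwarz inequality, $|h|\le\sqrt{2D}=H$. Since $\sum_l\chi_l^2=1$,
\[
h^2-1=\sum_l\chi_l^2\cos2\vartheta_l+2\sum_{l'<l}\chi_l\chi_{l'}\big[\cos(\vartheta_l+\vartheta_{l'})+\cos(\vartheta_l-\vartheta_{l'})\big].
\]
Consequently $a=\sum_\tau a_\tau\cos\vartheta_\tau$. This sum is locally finite, and at most $2D^2$ of its terms are present at any point. Each phase has the form
\[
\vartheta_\tau=\vartheta_l+\iota\vartheta_{l'},\qquad l'\le l,\quad\iota\in\{-1,0,1\},\quad\iota\ne-1\text{ if }l'=l .
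\]
Each amplitude $a_\tau$ is regular and does not depend on the frequencies. It satisfies $|a_\tau|\le2\rho$, and it is supported in the intersection of the supports of $\chi_l$ and $\chi_{l'}$.

Set $k_\tau:=k_l+\iota k_{l'}\ge k_l/2$ and $\theta^\tau:=(k_l\theta^l+\iota k_{l'}\theta^{l'})/k_\tau$. By \eqref{eq:frozen}, we have $|\theta^\tau-\theta|\le1/(8D^2\rho^3)$ on the support of $a_\tau$. Define the regular map
\[
w:=\sum_\tau\frac{a_\tau}{k_\tau}\sin\vartheta_\tau .
\]
The chain rule gives
\[
Jw-a\otimes(\theta\cdot J\xi)=\sum_\tau\cos\vartheta_\tau\;a_\tau\otimes\big((\theta^\tau-\theta)\cdot J\xi\big)+\sum_\tau\frac{\sin\vartheta_\tau}{k_\tau}Ja_\tau .
\]
The norm of the first sum is at most
\[
2D^2\cdot2\rho\cdot\frac1{8D^2\rho^3}\cdot\rho=\frac1{2\rho}\le\frac\eps2 .
\]
For each $l$, only finitely many $\tau$ have largest index $l$. On their supports, $|a_\tau|$, $\|Ja_\tau\|$ and $1/\eps$ are bounded. We can thus choose the $k_l$ inductively, so large that
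\[
\frac{|a_\tau|+\|Ja_\tau\|}{k_\tau}\le\frac{\eps}{4D^2}\qquad\text{on }O,\text{ for all }\tau .
\]
The second sum and $w$ are then both bounded by $\eps/2$.
\end{proof}

\subsection{Existence of closed--loop flows}

For completeness, we recall the McKean--Vlasov version of Peano's theorem.

\begin{lemma}\label{lem:peano}
Let $B:[0,T)\times\R^d\times\Pc_2\to\R^d$ be continuous, with $|B|\le C(1+|x|+|m|_2)$. From every $(t_0,m_0)$ there starts a flow with $\beta_t=B(t,X_t,\mu_t)$.
\end{lemma}

\begin{proof}
Let $X^n$ be the Euler scheme with $n$ steps, in which the law is also frozen at the grid times. By Gronwall's lemma, the second moments are bounded uniformly in $n$. A second application gives
\[
\sup_t|X_t^n|\le C\big(1+|X_{t_0}|+\sup_t|W_t-W_{t_0}|\big),
\]
and the drifts satisfy a bound of the same form. Hence the laws of $(X^n,W)$ are tight, and $\sup_t|X_t^n|^2$ is uniformly integrable. Along a subsequence, and in a Skorokhod representation, the paths converge uniformly, both almost surely and in $L^2$. The marginals then converge in $\mathcal W_2$, uniformly in time. We pass to the limit in the equation by dominated convergence.
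\end{proof}

\begin{thebibliography}{99}

\bibitem{Av} Y.~Averboukh. Approximate public--signal correlated equilibria for nonzero--sum differential games. \emph{SIAM J. Control Optim.} 57, 2019.

\bibitem{BO} T.~Ba\c{s}ar and G.~J. Olsder. \emph{Dynamic Noncooperative Game Theory}, 2nd edition. SIAM, 1999.

\bibitem{BF} A.~Bensoussan and J.~Frehse. Stochastic games for $N$ players. \emph{J. Optim. Theory Appl.} 105, 2000.

\bibitem{Br} A.~Bressan. Noncooperative differential games. \emph{Milan J. Math.} 79, 2011.

\bibitem{BS1} A.~Bressan and W.~Shen. Small BV solutions of hyperbolic noncooperative differential games. \emph{SIAM J. Control Optim.} 43, 2004.

\bibitem{BS2} A.~Bressan and W.~Shen. Semi--cooperative strategies for differential games. \emph{Internat. J. Game Theory} 32, 2004.

\bibitem{CP} P.~Cardaliaguet and S.~Plaskacz. Existence and uniqueness of a Nash equilibrium feedback for a simple nonzero--sum differential game. \emph{Internat. J. Game Theory} 32, 2003.

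\bibitem{CD} R.~Carmona and F.~Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.

\bibitem{CVY} R.~M. Chen, A.~F. Vasseur, and C.~Yu. Non--uniqueness for continuous solutions to 1D hyperbolic systems. Preprint, 2024.

\bibitem{DJS} S.~Daudin, J.~Jackson, and B.~Seeger. Well--posedness of Hamilton--Jacobi equations in the Wasserstein space: non--convex Hamiltonians and common noise. arXiv:2312.02324.

\bibitem{DS} C.~De~Lellis and L.~Sz\'ekelyhidi Jr. Dissipative continuous Euler flows. \emph{Invent. Math.} 193, 2013.

\bibitem{Dj} M.~F. Djete. A notion of BSDE on the Wasserstein space and its applications to control problems and PDEs. arXiv:2506.23177.

\bibitem{DM} M.~F. Djete and M.~Martini. W--BSDEs with common noise: well--posedness, characterization, and consequences. arXiv:2610.06593.

\bibitem{Gr} M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

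\bibitem{HLP} S.~Hamad\`ene, J.-P. Lepeltier, and S.~Peng. BSDEs with continuous coefficients and stochastic differential games. In \emph{Backward Stochastic Differential Equations}, Pitman Res. Notes Math. Ser. 364, 1997.

\bibitem{Ku} N.~H. Kuiper. On $C^1$--isometric imbeddings I, II. \emph{Indag. Math.} 17, 1955.

\bibitem{LL} G.~Lambrecht and M.~Lauri\`ere. Discrete--time mean field type games: probabilistic setup. arXiv:2512.24313.

\bibitem{Me} G.~M\'etivier. Counterexamples to Holmgren's uniqueness for analytic non linear Cauchy problems. \emph{Invent. Math.} 112, 1993.

\bibitem{MP} E.~Miller and H.~Pham. Linear--quadratic McKean--Vlasov stochastic differential games. In \emph{Modeling, Stochastic Control, Optimization, and Applications}, Springer, 2019.

\bibitem{Na} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60, 1954.

\bibitem{PC} G.~P. Papavassilopoulos and J.~B. Cruz Jr. On the uniqueness of Nash strategies for a class of analytic differential games. \emph{J. Optim. Theory Appl.} 27, 1979.

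\bibitem{PP} \'E.~Pardoux and S.~Peng. Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.} 14, 1990.

\bibitem{TM} S.~Tsutsui and K.~Mino. Nonlinear strategies in dynamic duopolistic competition with sticky prices. \emph{J. Econom. Theory} 52, 1990.

\bibitem{XZ} H.~Xing and G.~\v{Z}itkovi\'c. A class of globally solvable Markovian quadratic BSDE systems and applications. \emph{Ann. Probab.} 46, 2018.

\end{thebibliography}

\end{document}
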